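# Inverse Spectral Analysis of the Standardization in BHEP Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Baringhaus–Henze–Epps–Pulley (BHEP) tests of multivariate normality standardize the data by the sample mean and the sample covariance matrix. Their limiting null law was derived by Henze and Zirkler in 1990 and by Henze and Wagner in 1997. Its weights were determined in every dimension by Ebner, Edelmann, Henze, Ouimet, and Richards in 2026. This paper asks whether that law determines the standardization, within the class of affine-equivariant, asymptotically linear estimators. At one value of the smoothing parameter it does not. All attainable spectra are characterized, and uncountably many influence functions give exactly the classical law. In every dimension, these include bounded influence functions of estimators with asymptotic breakdown point $1/2$ and efficiency arbitrarily close to one. The usual critical values therefore remain valid for suitable robust standardizations. At two values of the smoothing parameter the answer is reversed: an estimator that gives the classical law at both is asymptotically equivalent to the sample moments. The proofs combine a rank-one reduction, asymptotics of Laguerre coefficients, and a Tauberian argument for power series.

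**Keywords:** BHEP test, influence function, inverse spectral problem, isospectrality, multivariate normality, robust estimation

**MSC 2020:** Primary 62H15, 47A55; Secondary 30B40, 33C45, 45C05, 62E20, 62F35

## 1. Introduction

The limiting null distribution of a goodness-of-fit statistic depends on how the unknown parameters are estimated. Durbin (1973) described this dependence for empirical processes, and de Wet and Randles (1987) did so for degenerate $U$- and $V$-statistics. A normality test that is robustified by a change of location and scatter estimators is therefore expected to need new critical values.

This paper examines that expectation for the BHEP tests of Epps and Pulley (1983), Baringhaus and Henze (1988), and Henze and Zirkler (1990). Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent and identically distributed in $\mathbb R^d$, and let $H_0$ be the hypothesis that their law is nondegenerate normal. Given a location estimator $\boldsymbol m_n$ and a positive definite scatter estimator $V_n$, put $\boldsymbol Y_j:=V_n^{-1/2}(\boldsymbol X_j-\boldsymbol m_n)$. For $\beta>0$ and $\mu_\beta:=N_d(\boldsymbol 0,\beta^2I_d)$, define
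$$
T_{n,\beta}:=n\int_{\mathbb R^d}\Big|\frac1n\sum_{j=1}^ne^{\mathrm i\boldsymbol t^\top\boldsymbol Y_j}-e^{-\|\boldsymbol t\|^2/2}\Big|^2\,\mathrm d\mu_\beta(\boldsymbol t).
$$
The classical test uses the sample mean $\overline{\boldsymbol X}_n$ and the sample covariance matrix $S_n$. Under $H_0$ it converges in law to a weighted sum $T_\beta(d)$ of independent chi-square variables (Henze and Zirkler, 1990; Henze and Wagner, 1997).

This law is now well understood. Ebner and Henze (2023) computed its weights for $d=1$, and Gkoumas, Papadatos, and Trevezas (2026) proved that these weights are simple and alternate in parity. Ebner and Henze (2026) obtained four-moment approximations. The closest work to the present one is Ebner et al. (2026), who found the complete spectrum for all $d$ and $\beta$. They showed that the weights are the positive eigenvalues of a compressed Gaussian kernel operator, and that estimation affects only the spherical harmonics of degrees $0$, $1$, and $2$. All of these papers standardize by sample moments.

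The influence function of any affine-equivariant location and scatter estimator lives in those same three degrees. This suggests an inverse problem: *can the sample mean and covariance be recovered from the BHEP limit law?*

The answer depends on how many values of $\beta$ are available. Theorems 3.1 and 3.2 describe all attainable spectra and the estimators that give the classical one. Theorem 3.3 shows that some of these estimators have bounded influence functions. This is a different phenomenon from adaptive reweighting (Gervini, 2003), which is fully efficient and so has the same unbounded linear expansion as the sample moments. Theorem 3.4 shows that any two values of $\beta$ identify the sample moments.

Several tools are borrowed. Splitting a statistic into its minimum-distance part and a parameter term is standard (Pollard, 1980). The inversion step in Theorem 3.1(ii) is a version of the abstract Borg theorem for rank-one perturbations; see Liang and Treil (2022, Theorem 4.1). Theorem 3.4 recalls the two-spectra theorem of Borg (1946), but here the two spectra come from different kernels, and the proof is of another kind. It uses an idea that goes back to Szegő (1922) and Katznelson and Tzafriri (1986), in the right-limit form of Breuer and Simon (2011).

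Section 2 fixes the notation, and Section 3 states the four theorems. Section 4 collects the auxiliary results, and Section 5 proves everything. Section 6 discusses consequences for calibration.

## 2. Definitions and notation

The letters $K$ and $c$ denote positive constants that may change between occurrences. The rank-one operator $f\otimes g$ maps $h$ to $\langle h,g\rangle f$. As in Ebner et al. (2026), let $q\in(0,1)$ solve $\beta^2=q/(1-q)^2$, so that $q$ increases with $\beta$, and put
$$
\rho:=q^2,\qquad c_\beta:=(1-q)^d,\qquad \Lambda_{\ell,k}:=c_\beta q^\ell\rho^k,\qquad \tau:=\frac{\beta^2}{1+\beta^2}.
$$
Let $\widetilde B$ be the integral operator on $L^2(\mu_1)$ with kernel $\exp(-\beta^2\|\boldsymbol x-\boldsymbol x'\|^2/2)$. The inner product of $L^2(\mu_1)$ is written $\langle\cdot,\cdot\rangle_1$.

Let $h_{d,\ell}$ be the dimension of the space of homogeneous harmonic polynomials of degree $\ell$. Thus $h_{d,0}=1$, $h_{d,1}=d$, and $h_{d,2}=(d-1)(d+2)/2$. The *affected sectors* are indexed by $\mathbb L:=\{0,1,2\}$ if $d\ge2$ and by $\mathbb L:=\{0,1\}$ if $d=1$. The index $\ell$ is dropped when one sector is fixed. In sector $\ell$, set
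$$
b:=\frac d2+\ell,\qquad \iota:=\mathbf 1_{\{\ell=0\}},\qquad w_k:=\frac{\Gamma(b+k)}{\Gamma(b)\,k!},\qquad \pi_k:=(1-\rho)^bw_k\rho^k .
$$

Let $\mathcal H$ be the real $L^2$ space of the gamma density $y^{b-1}e^{-y}/\Gamma(b)$, and write $y=\|\boldsymbol x\|^2/2$. If $P$ is harmonic and homogeneous of degree $\ell$, with unit norm in $L^2(\mu_1)$, then $h\mapsto P(\boldsymbol x)h(y)$ embeds $\mathcal H$ isometrically in $L^2(\mu_1)$. The space $L^2(\mu_1)$ is the orthogonal sum over $\ell$ of $h_{d,\ell}$ such copies. On each copy, $\widetilde B$ acts as an operator $D$ on $\mathcal H$ that does not depend on $P$; see Proposition 4.2.

For $\ell\in\{1,2\}$, let $\mathcal H^0:=\mathcal H$ and $u:=1$. For $\ell=0$, let $\mathcal H^0:=\{1\}^\perp$ and $u:=(y-b)/\sqrt b$. In each case $\|u\|=1$. A *profile* is a family $\boldsymbol\phi=(\phi_\ell)_{\ell\in\mathbb L}$ such that $\phi\in\mathcal H^0$ and $\langle\phi,u\rangle=1$ in each sector. It defines the influence function
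$$
\mathcal I_{\boldsymbol\phi}(\boldsymbol x):=\Big(\phi_1(y)\,\boldsymbol x,\ \ \phi_2(y)\Big\{\boldsymbol x\boldsymbol x^\top-\frac{\|\boldsymbol x\|^2}{d}I_d\Big\}+\sqrt{\frac2d}\,\phi_0(y)I_d\Big).
$$

A *standardization* is a sequence of affine-equivariant estimators $(\boldsymbol m_n,V_n)$ such that, under $\mu_1$,
$$
\sqrt n\,(\boldsymbol m_n,V_n-I_d)=\frac1{\sqrt n}\sum_{j=1}^n\mathcal I(\boldsymbol X_j)+o_P(1) \tag{2.1}
$$
for some centered, square-integrable function $\mathcal I$. By Proposition 4.1, the possible functions $\mathcal I$ are exactly the $\mathcal I_{\boldsymbol\phi}$. The sample moments have $\phi=u$ in every sector. The numbers $\|\phi_\ell\|^{-2}$, $\ell=0,1,2$, are the asymptotic efficiencies for size, location, and shape.

In an affected sector, let $C$ be the compression of $D$ to $\mathcal H^0$, and define
$$
\kappa:=\langle Cu,u\rangle,\qquad \phi^\circ:=\frac{Cu}{\kappa},\qquad M:=C-\kappa\,\phi^\circ\otimes\phi^\circ,\qquad v:=u-\phi^\circ .
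$$
Proposition 4.3 shows that $M$ has null space $\operatorname{span}\{u\}$ and simple positive eigenvalues $\xi_0>\xi_1>\cdots$. It also shows that the projection $v_m$ of $v$ onto the $m$th eigenspace is nonzero. Put $\omega_m:=\|v_m\|^2$. Since $\phi-\phi^\circ\perp u$, the admissible functions $\phi$ are exactly
$$
\phi=\phi^\circ+\sum_{m=0}^\infty\theta_mv_m,\qquad \sum_{m=0}^\infty\theta_m^2\omega_m<\infty. \tag{2.2}
$$
The $\theta_m$ are called the *coordinates* of $\phi$ at $\beta$. All coordinates of the sample moments equal one.

## 3. The inverse problems and main results

### 3.1. One smoothing parameter

The first theorem finds the limit law of every standardization and identifies all laws that occur.

**Theorem 3.1 (Attainable spectra).** Let $d\in\mathbb N$ and $\beta>0$.

*(i) Direct problem.* Under $H_0$, a standardization with profile $\boldsymbol\phi$ satisfies
$$
T_{n,\beta}\xrightarrow{\ \mathrm{law}\ }T_\beta^{\boldsymbol\phi}:=\sum_{\ell,m\ge0}\lambda^{\phi}_{\ell,m}Q_{\ell,m},
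$$
where the $Q_{\ell,m}$ are independent chi-square variables with $h_{d,\ell}$ degrees of freedom. For $\ell\notin\mathbb L$, one has $\lambda^\phi_{\ell,m}=\Lambda_{\ell,m}$. In an affected sector, the weights $\lambda_0^\phi\ge\lambda_1^\phi\ge\cdots$ are determined by
$$
\prod_{m=0}^\infty\frac{\lambda-\lambda_m^\phi}{\lambda-\xi_m}=1+\kappa\sum_{m=0}^\infty\frac{\theta_m^2\omega_m}{\xi_m-\lambda},\qquad \lambda\notin\{0,\xi_0,\xi_1,\dots\}. \tag{3.1}
$$

*(ii) Inverse problem.* A sequence $(x_m)_{m\ge0}$ equals $(\lambda^\phi_m)_{m\ge0}$ for some standardization if and only if
$$
x_0\ge\xi_0\ge x_1\ge\xi_1\ge\cdots\qquad\text{and}\qquad\prod_{m=0}^\infty\frac{x_{m+1}}{\xi_m}=0 .
$$
The affected sectors can be prescribed independently.

Write $\lambda_m$ for the classical weights in a sector. Call $\boldsymbol\phi$ *isospectral at $\beta$* if $T^{\boldsymbol\phi}_\beta$ has the same law as $T_\beta(d)$. This definition concerns only the total law and does not assume agreement sector by sector.

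**Theorem 3.2 (Isospectral standardizations).** Let $d\in\mathbb N$ and $\beta>0$.

*(i) Sign changes.* If all coordinates of $\boldsymbol\phi$ belong to $\{-1,1\}$, then $\boldsymbol\phi$ is isospectral at $\beta$. For $d\ge3$, the converse holds.

*(ii) Arbitrary dimension.* If $\boldsymbol\phi$ is isospectral at $\beta$, then in each affected sector $\lambda_m^\phi=\lambda_m$ for all but finitely many $m$, and
$$
\theta_m^2=R(\xi_m)\quad(m\ge0),\qquad R(\lambda):=\prod_{j\ge0}\frac{\lambda-\lambda_j^\phi}{\lambda-\lambda_j}. \tag{3.2}
$$
Moreover, $\mathcal I_{\boldsymbol\phi}$ has an infinitely differentiable version.

The converse in part (i) is not claimed for $d\le2$. In those dimensions two affected sectors have equal multiplicities, so an exchange of weights between them would not alter the law.

**Theorem 3.3 (Robust standardizations with the classical law).** Let $d\in\mathbb N$, $\beta>0$, and $N\in\mathbb N_0$. In every affected sector, take
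$$
\theta_m=1\quad(m<N),\qquad\theta_m=(-1)^m\quad(m\ge N).
$$

*(i) Limit law.* The resulting profile is isospectral at $\beta$.

*(ii) Bounded influence.* The function $\phi_0$ is bounded, and $|\phi_\ell(y)|\le Ke^{-cy}$ for $\ell\in\mathbb L\setminus\{0\}$. Hence $\mathcal I_{\boldsymbol\phi}$ is bounded, and its location and shape parts redescend to zero at a Gaussian rate.

*(iii) Efficiency.* In each sector the efficiency is $(1+4\sum_{m\ge N,\ m\text{ odd}}\omega_m)^{-1}$. It tends to one geometrically as $N\to\infty$.

*(iv) Breakdown point.* The profile is realized by the one-step estimator (4.1). Its replacement breakdown point is at least that of the initial estimator, and so can be made to tend to $1/2$.

### 3.2. Two smoothing parameters

The estimators in Theorem 3.3 depend on $\beta$. The next theorem shows that this cannot be avoided.

**Theorem 3.4 (Two laws determine the sample moments).** Let $d\in\mathbb N$ and $0<\beta_1<\beta_2$. A standardization gives the classical limit law at both $\beta_1$ and $\beta_2$ if and only if, under $H_0$,
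$$
\sqrt n\,(\boldsymbol m_n-\overline{\boldsymbol X}_n)\xrightarrow{P}\boldsymbol 0\qquad\text{and}\qquad\sqrt n\,(V_n-S_n)\xrightarrow{P}0 .
$$

## 4. Rank-one reduction and coefficient asymptotics

Profiles are realized by the usual one-step method (Bickel, 1975). Let $(\widetilde{\boldsymbol m}_n,\widetilde V_n)$ be affine equivariant and $\sqrt n$-consistent under $H_0$, with standardized residuals $\widetilde{\boldsymbol Y}_j$. Put $(\overline{\boldsymbol\psi},\overline\Psi):=n^{-1}\sum_j\mathcal I_{\boldsymbol\phi}(\widetilde{\boldsymbol Y}_j)$ and
$$
\boldsymbol m_n:=\widetilde{\boldsymbol m}_n+\widetilde V_n^{1/2}\,\overline{\boldsymbol\psi},\qquad V_n:=\widetilde V_n^{1/2}\exp(\overline\Psi)\,\widetilde V_n^{1/2}. \tag{4.1}
$$

**Proposition 4.1 (Profiles and rank-one reduction).**

(i) Every standardization satisfies (2.1) with $\mathcal I=\mathcal I_{\boldsymbol\phi}$ for a unique profile $\boldsymbol\phi$.

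(ii) Every profile belongs to some standardization. If the $\phi_\ell$ are $C^2$ on $[0,\infty)$ with derivatives of polynomial growth, then (4.1) is one.

(iii) Under $H_0$, $T_{n,\beta}$ converges in law to a weighted sum of independent $\chi_1^2$ variables. Each copy of sector $\ell$ contributes the positive eigenvalues of $D$ if $\ell\notin\mathbb L$. If $\ell\in\mathbb L$, it contributes those of
$$
A_\phi:=M+\kappa\,(\phi-\phi^\circ)\otimes(\phi-\phi^\circ). \tag{4.2}
$$

The eigenfunctions of $D$ are the observation-space counterparts of the Laguerre functions in Ebner et al. (2026, Proposition 4.2). It is convenient to normalize them so that they sum to one. For $|z|<1/q$, define $\chi_k$ by
$$
\sum_{k=0}^\infty z^k\chi_k(y)=G_z(y):=\Big(\frac{1+q}{1+qz}\Big)^be^{-\sigma(z)y},\qquad\sigma(z):=\frac{q(1-z)}{(1-q)(1+qz)}. \tag{4.3}
$$

**Proposition 4.2 (Eigenfunctions and pointwise bounds).** The $\chi_k$ form an orthogonal basis of $\mathcal H$, with $\|\chi_k\|^2=\pi_k$ and $D\chi_k=\Lambda_k\chi_k$. Write $h=\sum_k[h]_k\chi_k$. Then $[1]_k=1$, and in the radial sector $\ell=0$,
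$$
[u]_k=\nu k-q\sqrt b,\qquad \nu:=\frac{1-\rho}{q\sqrt b}.
$$
For all $y\ge0$ and $i,k\ge0$,
$$
\sum_{j=0}^\infty|\chi_j(y)|\le K,\qquad|\chi_k(y)|\le Kq^{-k}e^{-cy},\qquad|\chi_k^{(i)}(y)|\le K_i\Big(1+\frac c{1+y}\Big)^{-k}. \tag{4.4}
$$

The next result connects the coordinates $\theta_m$, which control the spectrum, with the coefficients $[\phi]_k$, which control the influence function.

**Proposition 4.3 (From coordinates to coefficients).** Fix an affected sector.

(i) The operator $M$ is nonnegative with null space $\operatorname{span}\{u\}$. Its positive eigenvalues are simple, and $0<\omega_m\le K(m+1)^{b+1}\rho^m$. Moreover,
$$
\lambda_0>\xi_0>\lambda_1>\xi_1>\cdots,\qquad\xi_m\sim\lambda_m\sim\Lambda_{m+1+\iota}.
$$

(ii) If the coordinates of $\phi$ are bounded, then as $k\to\infty$,
$$
[\phi]_k=\begin{cases}\theta_{k-1}+O(k^{b+2}\rho^k),&\ell\ne0,\\[1mm]\dfrac{\nu}{b+1}\Big(k\,\theta_{k-2}+b\displaystyle\sum_{m<k}\theta_m\Big)+O(1),&\ell=0.\end{cases} \tag{4.5}
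$$
In particular, $\phi$ is smooth on $[0,\infty)$, and all its derivatives have polynomial growth.

The last two results concern the power series
$$
f(z):=\sum_{k=0}^\infty[\phi]_kw_kz^k. \tag{4.6}
$$

**Lemma 4.4 (Asymptotic periodicity).** Let $p\in\mathbb N$, and let $c_k=O(k^r)$ with $r\ge0$. Suppose that $\sum_kc_kz^k$ continues analytically across every point of the unit circle with $z^p\ne1$. Then $c_{k+p}-c_k=o(k^r)$.

**Proposition 4.5 (Eventually constant signs).** Let $\boldsymbol\phi$ be isospectral at $\beta$. Fix an affected sector, and suppose that $\theta_m$ has constant sign for large $m$.

(i) The function $f$ continues analytically to $\mathbb C\setminus[1,\infty)$, and $(1-z)^{b+\iota}f(z)$ has a finite nonzero limit as $z\uparrow1$.

(ii) If this continuation is bounded near $\rho^{-j}$ for all but finitely many $j\in\mathbb N$, then $\phi=u$ or $\phi=2\phi^\circ-u$.

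## 5. Proofs

Propositions 4.1–4.3 are proved first and yield Theorems 3.1–3.3. Proposition 4.5 uses Theorem 3.2(ii), and Theorem 3.4 is proved last.

### 5.1. Proof of Proposition 4.1

By equivariance, assume that the observations have law $\mu_1$. For $\gamma=(\boldsymbol a,E)$, with $E$ symmetric, define the score $s_\gamma(\boldsymbol x):=\boldsymbol a^\top\boldsymbol x+(\boldsymbol x^\top E\boldsymbol x-\operatorname{tr}E)/2$.

Suppose that $\gamma_n:=(\boldsymbol m_n,V_n-I_d)=O_P(n^{-1/2})$. Uniformly in $j$,
$$
\boldsymbol Y_j=\boldsymbol X_j-\boldsymbol m_n-\tfrac12(V_n-I_d)\boldsymbol X_j+O_P(n^{-1})(1+\|\boldsymbol X_j\|).
$$
Let $F$ be $C^2$ with derivatives of polynomial growth. Gaussian integration by parts gives $\mathsf E\{\nabla F(\boldsymbol X)^\top(\boldsymbol a+E\boldsymbol X/2)\}=\langle F,s_\gamma\rangle_1$. Taylor's formula and Chebyshev's inequality then yield
$$
\frac1{\sqrt n}\sum_jF(\boldsymbol Y_j)=\frac1{\sqrt n}\sum_jF(\boldsymbol X_j)-\sqrt n\,\langle F,s_{\gamma_n}\rangle_1+O_P(n^{-1/2}). \tag{5.1}
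$$

*Part (i).* The function $\mathcal I$ in (2.1) is unique almost everywhere, so it inherits orthogonal equivariance. Averaging over the orthogonal group gives an exactly equivariant version. Its value at $\boldsymbol x$ is fixed by the stabilizer of $\boldsymbol x$. Its vector part is therefore a radial multiple of $\boldsymbol x$, and its matrix part is a radial combination of $\boldsymbol x\boldsymbol x^\top$ and $I_d$. This is the known form $\mathcal I_{\boldsymbol\phi}$ (Croux and Haesbroeck, 2000). Centering means that $\phi_0\perp1$.

For $F=P\,h(y)$ in sector $\ell$, orthogonality of spherical harmonics gives
$$
s_{\mathsf E(F\mathcal I_{\boldsymbol\phi})}=\langle h,\phi\rangle\,P\,u\quad(\ell\in\mathbb L),\qquad s_{\mathsf E(F\mathcal I_{\boldsymbol\phi})}=0\quad(\ell\notin\mathbb L). \tag{5.2}
$$
Under $N_d(\boldsymbol a/\sqrt n,I_d+E/\sqrt n)$, the limit law of $\sqrt n\gamma_n$ has mean $\gamma$ by equivariance. By Le Cam's third lemma, it has mean $\mathsf E(s_\gamma\mathcal I)$. The scores are spanned by the functions $Pu$. By (5.2), the identity $\mathsf E(s_\gamma\mathcal I)=\gamma$ for all $\gamma$ is therefore equivalent to $\langle\phi,u\rangle=1$ in every affected sector.

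*Part (ii).* An affine transformation of the data multiplies all $\widetilde{\boldsymbol Y}_j$ by one orthogonal matrix, so (4.1) is affine equivariant. For a smooth profile, (5.1) and the identity $\mathsf E(s_\gamma\mathcal I_{\boldsymbol\phi})=\gamma$ give
$$
(\overline{\boldsymbol\psi},\overline\Psi)=\frac1n\sum_j\mathcal I_{\boldsymbol\phi}(\boldsymbol X_j)-(\widetilde{\boldsymbol m}_n,\widetilde V_n-I_d)+O_P(n^{-1}).
$$
Substitution in (4.1) proves (2.1).

For a general profile, truncate the Laguerre polynomial expansion of each $\phi_\ell$ at degree $i\ge1$. This gives polynomial profiles that converge to $\boldsymbol\phi$ in $L^2$. Use (4.1) with a degree $i_n\to\infty$ that grows so slowly that the remainders in (2.1) still tend to zero in probability.

*Part (iii).* The argument adapts the factorization in Ebner et al. (2026, Theorem 3.3). Put $\Phi_{\boldsymbol t}(\boldsymbol x):=\cos(\boldsymbol t^\top\boldsymbol x)+\sin(\boldsymbol t^\top\boldsymbol x)$. By symmetry of $\mu_\beta$, $T_{n,\beta}$ is the squared $L^2(\mu_\beta)$ norm of
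$$
Z_n(\boldsymbol t):=n^{-1/2}\sum_j\{\Phi_{\boldsymbol t}(\boldsymbol Y_j)-\langle\Phi_{\boldsymbol t},1\rangle_1\}.
$$
The first two derivatives of $\Phi_{\boldsymbol t}$ are bounded by $K(1+\|\boldsymbol t\|^2)$, so (5.1) holds for $F=\Phi_{\boldsymbol t}$ in the norm of $L^2(\mu_\beta)$. Hence $Z_n=n^{-1/2}\sum_j\zeta(\boldsymbol X_j,\cdot)+o_P(1)$, where
$$
\zeta(\boldsymbol x,\boldsymbol t):=\Phi_{\boldsymbol t}(\boldsymbol x)-\langle\Phi_{\boldsymbol t},1+s_{\mathcal I(\boldsymbol x)}\rangle_1 .
$$
Let $\mathcal X:L^2(\mu_1)\to L^2(\mu_\beta)$ be the Hilbert–Schmidt operator with kernel $\zeta$. By the Hilbert-space central limit theorem, the weights are the positive eigenvalues of $\mathcal X\mathcal X^*$, and thus of $\mathcal X^*\mathcal X$.

Now $\mathcal XF(\boldsymbol t)=\langle\Phi_{\boldsymbol t},\Pi F\rangle_1$, where $\Pi F:=F-\langle F,1\rangle_1-s_{\mathsf E(F\mathcal I)}$. Since $\int\Phi_{\boldsymbol t}(\boldsymbol x)\Phi_{\boldsymbol t}(\boldsymbol x')\,\mathrm d\mu_\beta(\boldsymbol t)$ is the kernel of $\widetilde B$, it follows that $\mathcal X^*\mathcal X=\Pi^*\widetilde B\Pi$. By (5.2), $\Pi$ annihilates constants and is the identity on unaffected sectors. On $\mathcal H^0$ it maps $h$ to $h-tu$, with $t=\langle h,\phi\rangle$. Completing the square gives
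$$
\langle C(h-tu),h-tu\rangle=\langle Mh,h\rangle+\kappa\,(t-\langle h,\phi^\circ\rangle)^2=\langle A_\phi h,h\rangle.\qquad\square
$$

### 5.2. Proof of Proposition 4.2

Put $\Omega:=(1+q)/(1-q)$. The Laguerre generating function shows that
$$
\chi_k(y)=(1+q)^b(-q)^kL_k^{(b-1)}(\Omega y)\,e^{-qy/(1-q)}.
$$
Since $1+2q/(1-q)=\Omega$, orthogonality, completeness, and $\|\chi_k\|^2=\pi_k$ follow from the corresponding properties of Laguerre polynomials. In particular, (4.3) converges in $\mathcal H$ for real $|z|<1/q$.

Gaussian integration and the mean value property of $P$ give, for $s>-1/2$,
$$
De^{-sy}=\frac{\beta^{2\ell}}{(1+s+\beta^2)^b}\exp\Big\{-\frac{\beta^2(1+s)}{1+s+\beta^2}\,y\Big\}. \tag{5.3}
$$
Direct calculation gives
$$
1+\sigma(z)=\frac{1-\rho z}{(1-q)(1+qz)},\qquad1+\sigma(z)+\beta^2=\frac{1+q\rho z}{(1-q)^2(1+qz)}. \tag{5.4}
$$
Hence $DG_z=c_\beta q^\ell G_{\rho z}$, which is equivalent to $D\chi_k=\Lambda_k\chi_k$. The coefficients of $1$ and $u$ follow from $G_1=1$ and $\partial_zG_z|_{z=1}=qy/(1-\rho)-bq/(1+q)$.

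For $|t|\le\pi$,
$$
\operatorname{Re}\sigma(e^{\mathrm it})=\frac{q(1-\cos t)}{|1+qe^{\mathrm it}|^2}\ge ct^2 .
$$
Thus $\operatorname{Re}\sigma>0$ in the open unit disc, and Cauchy's estimate on $|z|=q$ gives the second bound in (4.4). For small $c$, one has $-y\operatorname{Re}\sigma(z)\le K$ on $|z|=1+c/(1+y)$. Cauchy's estimate for $\partial_y^iG_z=(-\sigma)^iG_z$ on this circle gives the third bound.

The first bound follows by the argument of Carlson's inequality. Put $J:=\lfloor qy/(1-\rho)\rfloor$, $L:=\sqrt{1+y}$, and $F(t):=e^{-\mathrm iJt}G_{e^{\mathrm it}}(y)$. Since $\sigma'(1)=-q/(1-\rho)$,
$$
|F(t)|\le Ke^{-cyt^2},\qquad|F'(t)|\le K(1+y|t|)e^{-cyt^2}.
$$
Parseval's identity gives $\sum_k\{L^2+(k-J)^2\}\chi_k(y)^2\le KL$. Also $\sum_k\{L^2+(k-J)^2\}^{-1}\le K/L$. The Cauchy–Schwarz inequality completes the proof. $\square$

### 5.3. Proof of Proposition 4.3

We use the following fact (Ebner et al., 2026, Lemma 4.7 and its proof). Let $\Delta=\operatorname{diag}(\delta_k)$, where $\delta_k$ decreases strictly to zero. Let $e$ be a unit sequence with no zero coordinate, and put $Q=I-e\otimes e$. Then $Q\Delta Q$ and $\Delta^{1/2}Q\Delta^{1/2}$ have the same positive eigenvalues. These are simple and are the zeros of $\sum_ke_k^2/(\delta_k-\lambda)$, one in each interval $(\delta_{m+1},\delta_m)$. The corresponding eigenvector of $Q\Delta Q$ has coordinates $e_k/(\delta_k-\lambda)$.

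*Step 1: location of the zeros.* Suppose that $\delta_k\sim K\rho^k$ and $e_k^2\sim K'k^r\rho^k$ with $r>-1$. Then the $m$th zero is asymptotic to $\delta_{m+1}$. To see this, evaluate the sum at $\lambda=(1+\varepsilon)\delta_{m+1}$, where $1<1+\varepsilon<1/\rho$. For large $m$, the terms with $k\le m$ contribute at least $cm^{r+1}$, and the other terms contribute $O(m^r)$. The sum is therefore positive. It increases between poles, so its zero lies to the left of $\lambda$.

*Step 2: the operator $C$.* The operator $C$ is compact, nonnegative, and injective. We show that its eigenvalues $\eta_0>\eta_1>\cdots$ are simple, and that the components $g_j$ of $u$ in its eigenspaces are nonzero and satisfy
$$
\eta_j\sim\Lambda_{j+\iota},\qquad p_j:=\|g_j\|^2\sim Kj^{b-1+2\iota}\rho^j. \tag{5.5}
$$
For $\ell\ne0$ this is immediate, because $C=D$ and $g_j=\chi_j$.

Let $\ell=0$. The quoted fact gives simple eigenvalues $\eta_j\in(\Lambda_{j+1},\Lambda_j)$, with eigenvectors $\widetilde g_j$ given by $[\widetilde g_j]_k=\eta_j/(\eta_j-\Lambda_k)$. Write $n=j+1$ and $\eta_j=(1+\delta)\Lambda_n$. By Step 1, $\delta\to0$. For $i\in\mathbb Z$, put
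$$
W_i:=\frac{w_{n+i}}{w_n}\quad(W_i:=0\text{ if }i<-n),\qquad E_i:=\frac{\rho^i}{1+\delta-\rho^i}.
$$
Then $\pi_{n+i}[\widetilde g_j]_{n+i}=(1+\delta)\pi_nW_iE_i$ and $E_0=1/\delta$. Uniformly for $i\ge1$,
$$
E_i=\frac{\rho^i}{1-\rho^i}+O(\delta\rho^i),\qquad E_{-i}=-1-\frac{\rho^i}{1-\rho^i}+O(\delta\rho^i),\qquad W_{\pm i}=1+O\Big(\frac{i^K}{n}\Big).
$$
The last estimate follows from $w_{k+1}/w_k=1+(b-1)/(k+1)$ when $i\le n/2$, and from $W_{\pm i}=O(i^K)$ otherwise. Comparing coefficients in $(1-z)^{-b-1}$ and $(1-z)^{-b-2}$ gives
$$
\sum_{i\ge1}W_{-i}=\frac nb,\qquad\sum_{i\ge1}iW_{-i}=\frac{n(n+b)}{b(b+1)}.
$$

The relation $\widetilde g_j\perp1$ reads $\sum_iW_iE_i=0$. The terms $\pm\rho^i/(1-\rho^i)$ cancel, leaving $1/\delta=n/b+O(\delta+1/n)$. Hence
$$
1/\delta=n/b+O(1/n). \tag{5.6}
$$
Since $[u]_k$ is affine in $k$ with slope $\nu$, and $\widetilde g_j\perp1$,
$$
\begin{aligned}
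\langle u,\widetilde g_j\rangle&=\nu(1+\delta)\pi_n\sum_iiW_iE_i=\nu(1+\delta)\pi_n\Big\{\frac{n(n+b)}{b(b+1)}+O(1)\Big\},\\
\|\widetilde g_j\|^2&=(1+\delta)^2\pi_n\sum_i\rho^{-i}W_iE_i^2=(1+\delta)\pi_n\Big\{\frac{n(n+b)}{b^2}+O(1)\Big\}.
\end{aligned}
$$
In the second line, the terms with $i\neq0$ have a bounded sum, and $(1+\delta)/\delta^2$ is evaluated by (5.6). In the first line $iE_i>0$ for $i\neq0$, so $\langle u,\widetilde g_j\rangle>0$ for every $j$. Therefore $g_j\neq0$ and
$$
g_j=\Big\{\frac{\nu b}{b+1}+O(n^{-2})\Big\}\,\widetilde g_j. \tag{5.7}
$$
This proves (5.5).

*Step 3: the operator $M$.* One has $M=C^{1/2}(I-e\otimes e)C^{1/2}$ with $e=C^{1/2}u/\sqrt\kappa$. Thus $M$ is nonnegative with null space $\operatorname{span}\{u\}$, and it has one simple eigenvalue $\xi_m$ in each interval $(\eta_{m+1},\eta_m)$. If its $m$th eigenvector were orthogonal to $v$, it would be orthogonal to $\phi^\circ=u-v$. Then $\xi_m$ would be an eigenvalue of $C$, which is false. Hence $\omega_m>0$.

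The classical operator $A_u=M+\kappa v\otimes v$ is the compression of $C$ to $u^\perp$. It dominates $M$, and no $\xi_m$ is an eigenvalue of it, because every $v_m$ is nonzero. Thus $\eta_{m+1}<\xi_m<\lambda_m<\eta_m$. Step 1 and (5.5) give $\xi_m\sim\lambda_m\sim\eta_{m+1}$. In particular, $\xi_m/\eta_j$ stays away from one for $j\ne m+1$, and
$$
\Big|\frac{\eta_j}{\xi_m-\eta_j}\Big|\le K\min(1,\rho^{j-m}),\qquad j\ne m+1. \tag{5.8}
$$

Since $\langle v_m,\phi^\circ\rangle=-\omega_m$, the equation $Mv_m=\xi_mv_m$ becomes
$$
(\xi_m-C)v_m=\omega_mCu. \tag{5.9}
$$
Hence $v_m=\sum_jt_{jm}g_j$, where $t_{jm}:=\omega_m\eta_j/(\xi_m-\eta_j)$. Orthogonality to $u$ gives $\sum_jp_j\eta_j/(\xi_m-\eta_j)=0$. By (5.8) and dominated convergence, the sum over $j\ne m+1$ tends to $-\sum_jp_j=-1$. Therefore $t_{m+1,m}\sim\omega_m/p_{m+1}$. The inequality $\omega_m\ge t_{m+1,m}^2p_{m+1}$ now gives $\omega_m=O(p_{m+1})$. This proves part (i).

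*Step 4: the coefficients.* By (2.2), $\phi=\sum_j\vartheta_jg_j$ with $\vartheta_j=\eta_j/\kappa+\sum_mt_{jm}\theta_m$. For $\phi=u$ this identity reads $1=\eta_j/\kappa+\sum_mt_{jm}$. Multiply the latter by $\theta_{j-1}$ and subtract. By (5.8) and the bound on $\omega_m$,
$$
\vartheta_j-\theta_{j-1}=(1-\theta_{j-1})\frac{\eta_j}\kappa+\sum_{m\ne j-1}t_{jm}(\theta_m-\theta_{j-1})=O(j^{b+2}\rho^j).
$$
For $\ell\ne0$, this is (4.5).

For $\ell=0$, use $[\phi]_k=\sum_j\vartheta_j[g_j]_k$. By (5.5) and (5.6),
$$
[\widetilde g_j]_k=\begin{cases}1+O(\rho^{k-j}),&j\le k-2,\\ k/b+O(1),&j=k-1,\\ O(\rho^{j-k}),&j\ge k.\end{cases}
$$
The errors in (5.7) are summable, so
$$
[\phi]_k=\frac\nu{b+1}\Big(k\,\vartheta_{k-1}+b\sum_{j\le k-2}\vartheta_j\Big)+O(1),
$$
and (4.5) follows.

In every sector $[\phi]_k=O(k)$. The third bound in (4.4) therefore permits termwise differentiation and gives $|\phi^{(i)}(y)|\le K_i(1+y)^2$. $\square$

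### 5.4. Proof of Theorem 3.1

Part (i) follows from Proposition 4.1(iii) and the rank-one formula for Fredholm determinants,
$$
\det\nolimits_F(I-A_\phi/\lambda)=\det\nolimits_F(I-M/\lambda)\,\big\{1+\kappa\langle(M-\lambda)^{-1}(\phi-\phi^\circ),\phi-\phi^\circ\rangle\big\}.
$$

The interlacing in part (ii) is necessary by (4.2) and the min–max principle. Now let $(x_m)$ be any interlacing sequence. The partial fraction expansion of $\prod_{m\le N}(\lambda-x_m)/(\lambda-\xi_m)$ has the form $1+\int(s-\lambda)^{-1}\mathrm d\varpi_N(s)$. By interlacing, $\varpi_N$ is a nonnegative measure on $\{\xi_0,\dots,\xi_N\}$, of mass $\sum_{m\le N}(x_m-\xi_m)\le x_0$. Passing to a weak limit point gives
$$
F(\lambda):=\prod_{m=0}^\infty\frac{\lambda-x_m}{\lambda-\xi_m}=1+\int\frac{\mathrm d\varpi(s)}{s-\lambda},
$$
where $\varpi$ is a finite nonnegative measure on $\{0,\xi_0,\xi_1,\dots\}$.

A measure is determined by its Cauchy transform. By (3.1), the sequence is therefore attained exactly when $\varpi(\{0\})=0$, and one then takes $\kappa\theta_m^2\omega_m=\varpi(\{\xi_m\})$. Regrouping the factors and using monotone convergence gives
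$$
\varpi(\{0\})=\lim_{t\downarrow0}tF(-t)=\lim_{t\downarrow0}\,(x_0+t)\prod_{m=0}^\infty\frac{x_{m+1}+t}{\xi_m+t}=x_0\prod_{m=0}^\infty\frac{x_{m+1}}{\xi_m}.
$$
Proposition 4.1(ii) supplies a standardization for any such choice in each sector. $\square$

### 5.5. Proof of Theorem 3.2

Sufficiency in part (i) follows from (3.1), which involves only the squares $\theta_m^2$.

Suppose that $\boldsymbol\phi$ is isospectral. The inverse square of the Laplace transform of $T_\beta^{\boldsymbol\phi}$ is an entire function whose zeros determine the weights and their multiplicities. Hence the multisets $\{\lambda^\phi_{\ell,m}\}$ and $\{\lambda_{\ell,m}\}$ agree, where $\ell$ runs over $\mathbb L$ and each term is repeated $h_{d,\ell}$ times.

*Part (ii).* Put $t_N:=c_\beta q^{N+1/2}$. By Proposition 4.3(i), for large $N$ the point $t_N$ lies in no interval $[\xi_m,\lambda_m]$. In each sector,
$$
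\#\{m:\lambda_m>t_N\}=\#\{m:\xi_m>t_N\}\le\#\{m:\lambda^\phi_m>t_N\}.
$$
The totals weighted by $h_{d,\ell}$ are equal, so equality holds in each sector. For large $m$, it follows that $\lambda_m^\phi$ and $\lambda_m$ lie in the same interval $(t_N,t_{N-1}]$, with $N=\ell+2(m+1+\iota)$.

If $N$ is odd, this interval contains only one weight, from sector $1$. If $N$ is even, it contains one radial weight of multiplicity one and, for $d\ge2$, one weight from sector $2$ of multiplicity $h_{d,2}\ge2$. In both cases equality of the multisets forces $\lambda^\phi_m=\lambda_m$.

Thus $R$ is rational. Its poles are simple and lie among the $\lambda_m$, and $R(0)>0$ and $R(\infty)=1$. The function (3.1) for $\phi$ equals $R$ times the same function for $u$. Comparing residues at $\xi_m$ gives (3.2). The coordinates are therefore bounded, and Proposition 4.3(ii) gives smoothness.

*Converse in part (i).* Let $d\ge3$. For a fixed positive number, let $n_\ell$ be its multiplicity in $(\lambda^\phi_{\ell,m})_m$ minus its multiplicity in $(\lambda_{\ell,m})_m$. Interlacing gives $-1\le n_\ell\le2$, and equality of the multisets gives
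$$
n_0+d\,n_1+h_{d,2}\,n_2=0.
$$
Since $h_{d,2}>d+1$, one has $n_2\le0$. Every $\lambda^\phi_{2,m}$ is therefore a classical weight of sector $2$. It lies in $[\xi_m,\xi_{m-1}]$, with $\xi_{-1}:=\infty$, and the only such weight there is $\lambda_{2,m}$. Hence $n_2=0$ for every positive number. Then $|n_0|\le2<d$ forces $n_0=n_1=0$. So $R\equiv1$ in every sector, and $\theta_m^2=1$. $\square$

### 5.6. Proof of Theorem 3.3

Part (i) is a case of Theorem 3.2(i).

For $\ell\ne0$, (4.5) gives $[\phi]_k=-(-1)^k+O\{(k+1)^{b+2}\rho^k\}$. The alternating part sums to $-G_{-1}(y)=-\Omega^be^{-2\beta^2y}$. Since $\rho/q=q<1$, the second bound in (4.4) shows that the remainder is $O(e^{-cy})$.

For $\ell=0$, the partial sums of the coordinates are bounded, so $[\phi]_k=\nu(b+1)^{-1}(-1)^kk+O(1)$. The series $\sum_k(-1)^kk\chi_k=z\,\partial_zG_z|_{z=-1}$ is an affine function of $y$ times $e^{-2\beta^2y}$. The remainder is bounded by the first estimate in (4.4). This proves part (ii).

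Since $\phi-u=\sum_m(\theta_m-1)v_m$ is orthogonal to $u$, one has $\|\phi\|^2=1+\sum_m(\theta_m-1)^2\omega_m$. Together with Proposition 4.3(i), this proves part (iii).

By Propositions 4.3(ii) and 4.1(ii), the estimator (4.1) has the required profile. Boundedness of $\mathcal I_{\boldsymbol\phi}$ gives, for every data set,
$$
\|\boldsymbol m_n-\widetilde{\boldsymbol m}_n\|\le K\|\widetilde V_n\|^{1/2},\qquad e^{-K}\widetilde V_n\le V_n\le e^K\widetilde V_n .
$$
Thus $(\boldsymbol m_n,V_n)$ cannot break down unless the initial pair does. One may start from the minimum covariance determinant estimator with its normal consistency factor. This estimator is affine equivariant, has asymptotic breakdown point $1/2$ for data in general position (Rousseeuw, 1985), and is $\sqrt n$-consistent under $H_0$ (Cator and Lopuhaä, 2012). $\square$

### 5.7. Proof of Lemma 4.4

Suppose that the conclusion fails. By diagonal selection, there are $k_i\to\infty$ such that $c_{k_i+n}/k_i^r\to x_n$ for every $n\in\mathbb Z$, with $x_p\ne x_0$. The sequence $(x_n)$ is bounded.

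The periodic distribution $F=\sum_{k\geq0}c_ke^{\mathrm ikt}$ is the boundary value of the power series, so it is smooth off $(2\pi/p)\mathbb Z$. Let $g=\sum_ng_ne^{-\mathrm int}$ be smooth and vanish near this set. Then $gF$ is smooth, and its Fourier coefficients $\sum_ng_nc_{k+n}$ tend to zero as $k\to\infty$. Since $|c_{k+n}|/k^r\le K(1+|n|)^r$, dominated convergence gives $\sum_ng_nx_n=0$.

The distribution $\sum_nx_ne^{\mathrm int}$ is therefore supported on $(2\pi/p)\mathbb Z$. It is a combination of derivatives of point masses, so $x_n=\sum_{z^p=1}P_z(n)z^n$ for some polynomials $P_z$. Boundedness forces these polynomials to be constant. Hence $x_p=x_0$, a contradiction. $\square$

### 5.8. Proof of Proposition 4.5

By (3.2) and the sign assumption, there is a holomorphic square root $S$ of $R$ near zero such that $S(0)\ne0$ and $\theta_m=S(\xi_m)$ for all large $m$. On a sufficiently small disc about zero, the functions
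$$
\Delta_m(\lambda):=\frac{\theta_m-S(\lambda)}{\xi_m-\lambda}
$$
are holomorphic and uniformly bounded.

Since $Ch=Dh-\iota\langle h,D1\rangle$, equation (5.9) gives
$$
(\xi_m-\Lambda_k)[v_m]_k=\omega_m\Lambda_k[u]_k+\alpha_m,\qquad\alpha_m:=-\iota\langle v_m+\omega_mu,D1\rangle .
$$
The $v_m$ are orthogonal, so $\sum_m|\alpha_m|<\infty$ by the Cauchy–Schwarz and Bessel inequalities. Also $[\phi^\circ]_k=(\Lambda_k[u]_k-\iota\langle u,D1\rangle)/\kappa$. For large $k$, (2.2) therefore gives
$$
\begin{aligned}
[\phi]_k&=[\phi^\circ]_k+S(\Lambda_k)[u-\phi^\circ]_k+\sum_m\Delta_m(\Lambda_k)\,(\omega_m\Lambda_k[u]_k+\alpha_m)\\
&=[u]_k\,\Theta(\Lambda_k)+\iota\,\Xi(\Lambda_k).
\end{aligned}
$$
Here $\Theta$ and $\Xi$ are holomorphic near zero, and
$$
\Theta(\lambda)=\frac\lambda\kappa+S(\lambda)\Big(1-\frac\lambda\kappa\Big)+\lambda\sum_m\omega_m\Delta_m(\lambda). \tag{5.10}
$$

Let $\Theta_j$ and $\Xi_j$ be the Taylor coefficients of $\Theta(\Lambda_0\,\cdot)$ and $\Xi(\Lambda_0\,\cdot)$. Put $U(z):=\sum_k[u]_kw_kz^k$. This function equals $(1-z)^{-b}$ if $\iota=0$, and $\nu bz(1-z)^{-b-1}-q\sqrt b\,(1-z)^{-b}$ if $\iota=1$. For every $J$, Taylor's theorem gives
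$$
f(z)=\sum_{j<J}\big\{\Theta_jU(\rho^jz)+\iota\,\Xi_j(1-\rho^jz)^{-b}\big\}+f_J(z),
$$
where $f_J$ is holomorphic in $|z|<\rho^{-J}$. Hence $f$ continues to $\mathbb C\setminus[1,\infty)$. Moreover, whenever $\Theta_j\ne0$, the product $(1-\rho^jz)^{b+\iota}f(z)$ has a nonzero limit as $z\to\rho^{-j}$. Since $\Theta_0=S(0)\ne0$, part (i) follows.

Under the hypothesis of part (ii), $\Theta$ is therefore a polynomial. Rewrite (5.10) as
$$
S(\lambda)\Big\{1-\frac\lambda\kappa-\lambda\sum_m\frac{\omega_m}{\xi_m-\lambda}\Big\}=\Theta(\lambda)-\frac\lambda\kappa-\lambda\sum_m\frac{\omega_m\theta_m}{\xi_m-\lambda}.
$$
The factor in braces and the right-hand side are meromorphic on $\mathbb C\setminus\{0\}$. The factor in braces has poles, so it is not identically zero. Thus $R=S^2$ is the square of a meromorphic function on $\mathbb C\setminus\{0\}$. All poles of $R$ are simple and nonzero, so $R$ has no poles. It follows that $R\equiv1$ and that $S$ is the constant $1$ or $-1$.

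The sum in (5.10) is now finite, and it has a pole at each $\xi_m$ for which $\theta_m\ne S$. Since $\Theta$ is a polynomial, $\theta_m=S$ for every $m$. Hence $\phi=\phi^\circ\pm v$, which is the assertion. $\square$

### 5.9. Proof of Theorem 3.4

The stated equivalence with the sample moments means that $\phi=u$ in every affected sector, so sufficiency is clear. Conversely, let $\boldsymbol\phi$ be isospectral at $\beta_1$ and $\beta_2$, and fix an affected sector. For $i=1,2$, let $f^{(i)}$, $\theta^{(i)}_m$, $q_i$, $\rho_i$, $\tau_i$, and $\phi^\circ_{(i)}$ denote the objects attached to $\beta_i$. By (3.2), $|\theta_m^{(i)}|$ has a finite positive limit. By (4.5), the coefficients of $f^{(i)}$ are $O(k^r)$, where $r:=b-1+\iota>0$.

*Step 1: a transform that does not depend on $\beta$.* For $0<x<2$, put
$$
\widehat\phi(x):=\frac1{\Gamma(b)}\int_0^\infty\phi(xy)\,y^{b-1}e^{-y}\,\mathrm dy=x^{-b}\langle\phi,e^{-(1/x-1)y}\rangle .
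$$
For $-q<z<q$, orthogonality gives $\langle\phi,G_{z/\rho}\rangle=(1-\rho)^bf(z)$. By (4.3) and (5.4), this is equivalent to
$$
(1-z)^bf(z)=\widehat\phi(x_\beta(z)),\qquad x_\beta(z):=\frac{(1-q)(q+z)}{q(1-z)}. \tag{5.11}
$$
The Möbius map $x_\beta$ sends $1$ to $\infty$, and it sends the unit disc onto the half-plane $\operatorname{Re}x>-1/(2\beta^2)$. It sends $\mathbb C\setminus[1,\infty)$ onto the slit plane $\mathbb C\setminus(-\infty,1-1/q]$. Any two such half-planes or slit planes have a connected intersection containing $(0,2)$. All continuations of $\widehat\phi$ used below are therefore consistent.

*Step 2: regularity forces periodic signs.* Suppose that $f^{(i)}$ satisfies the hypothesis of Lemma 4.4 for some $p$. Since $w_k\sim k^{b-1}/\Gamma(b)$, the lemma gives $[\phi]_{k+p}-[\phi]_k=o(k^\iota)$. By (4.5), this implies $\theta^{(i)}_{m+p}-\theta^{(i)}_m\to0$. The signs of the $\theta_m^{(i)}$ are therefore eventually $p$-periodic.

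*Step 3: the signs at $\beta_2$.* By (5.11) at $\beta_1$, $\widehat\phi$ continues to $\operatorname{Re}x>-1/(2\beta_1^2)$. This half-plane contains the line $\operatorname{Re}x=-1/(2\beta_2^2)$. Hence $f^{(2)}$ continues across every point of the unit circle other than $1$. By Step 2, the signs at $\beta_2$ are eventually constant.

Proposition 4.5(i) now shows that $\widehat\phi$ continues to $\mathbb C\setminus(-\infty,1-1/q_2]$, and that
$$
x^{-\iota}\,\widehat\phi(x)\ \text{ has a finite nonzero limit as }x\to+\infty. \tag{5.12}
$$

*Step 4: the signs at $\beta_1$.* By Step 3 and (5.11), $f^{(1)}$ continues across every nonreal point of the unit circle. By Step 2 with $p=2$, the signs at $\beta_1$ are eventually constant or eventually alternating.

In the alternating case, (4.5) gives $[\phi]_k=a(-1)^kk^\iota+o(k^\iota)$ for a constant $a$. The series $\sum_k(-1)^kk^\iota w_kz^k$ is bounded on $[0,1)$. Hence $f^{(1)}(z)=o\{(1-z)^{-b-\iota}\}$ as $z\uparrow1$, which contradicts (5.11) and (5.12). The signs at $\beta_1$ are therefore eventually constant. By Proposition 4.5(i), $\widehat\phi$ continues to $\mathbb C\setminus(-\infty,1-1/q_1]$.

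*Step 5: conclusion.* Since $q_1<q_2$, the last domain contains the point
$$
1-1/q_2=\lim_{j\to\infty}x_{\beta_2}(\rho_2^{-j}).
$$
Thus $f^{(2)}$ is bounded near $\rho_2^{-j}$ for all large $j$. By Proposition 4.5(ii), $\phi=u$ or $\phi=2\phi^\circ_{(2)}-u$.

It remains to exclude the second case. Formula (5.3) and its derivative at $s=0$ show that
$$
\phi^\circ\propto e^{-\tau y}\quad(\ell\ne0),\qquad\phi^\circ\propto(\tau y-b)e^{-\tau y}+b(1+\tau)^{-b-1}\quad(\ell=0). \tag{5.13}
$$
If $\phi=2\phi_{(2)}^\circ-u$, then $\widehat\phi$ is a polynomial plus a multiple of $(1+\tau_2x)^{-b-\iota}$. It is therefore bounded near every real point other than $-1/\tau_2$. Proposition 4.5(ii) then applies at $\beta_1$ and gives $\phi\in\{u,2\phi_{(1)}^\circ-u\}$. Hence $\phi_{(2)}^\circ\in\{u,\phi_{(1)}^\circ\}$. This contradicts (5.13), because $\tau_2\notin\{0,\tau_1\}$. So $\phi=u$ in every affected sector. $\square$

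## 6. Consequences for calibration

By Theorem 3.3, the weights of Ebner et al. (2026), and all critical values derived from them, apply unchanged to a family of robustly standardized BHEP tests. This is an asymptotic statement. The finite-sample accuracy of the calibration is not studied here.

**Remark 6.1 (Contamination).** Use an estimator from Theorem 3.3. Replace $k_n=O(\sqrt n)$ normal observations by arbitrary points, and assume that the initial estimator remains $\sqrt n$-consistent. Both $\mathcal I_{\boldsymbol\phi}$ and $\Phi_{\boldsymbol t}$ are bounded, so restoring the original points changes each normalized sum by at most $Kk_n/\sqrt n$. Applying (5.1) to the restored sums shows that the contaminated statistic $T'_{n,\beta}$ satisfies
$$
\big|\sqrt{T'_{n,\beta}}-\sqrt{T_{n,\beta}}\big|\le Kk_n/\sqrt n+o_P(1).
$$
In particular, the classical critical values remain asymptotically exact when $k_n=o(\sqrt n)$.

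**Remark 6.2 (Familiar robust estimators).** By Theorem 3.2(ii), an influence function with a jump or a corner never gives the classical law, for any $\beta$. This excludes the median with the median absolute deviation, Huber's estimators, and the minimum covariance determinant estimator itself. The correction step (4.1) is thus needed.

**Remark 6.3 (The known-parameter law is unattainable).** With known parameters, the weights in an affected sector are the eigenvalues of $C=M+\kappa\phi^\circ\otimes\phi^\circ$. The component of $\phi^\circ$ in the null space of $M$ is $u$, whereas $\phi-\phi^\circ$ has no such component. As $z\to\infty$, the rank-one determinant formula therefore gives
$$
\frac{\det_F(I+zC)}{\det_F(I+zM)}\ge\kappa z,\qquad\frac{\det_F(I+zA_\phi)}{\det_F(I+zM)}=o(z).
$$
This holds in every affected sector, so the two limit laws have different Laplace transforms. No standardization reproduces the known-parameter law. This is an instance of the critical perturbations studied by Nazarov (2008) and Petrova (2019). The half-sample device of Durbin (1976) avoids the obstruction because its estimator does not satisfy (2.1).
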